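# Overtaking the Experienced: Imitation and the Fate of a Head Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Two groups face the same unknown decision problem, and one has started earlier. The experienced learn from each other and are observed by the novices. We consider the fastest improving imitation rules that do not depend on the labels of actions. With two actions it is known that novices using these rules cannot overtake. We show that with three or more actions they can, and we find all rules that prevent it. If novices observe only the experienced, these are a quadrilateral of bilinear rules and one isolated rule. If novices observe both groups, only the quadrilateral remains. Under every other rule in the class, including proportional imitation and its reverse, there is for every head start an environment and an initial state in which novices are ahead from some round onwards. When novices observe only the experienced, their average payoff is guaranteed never to fall if and only if their rule is bilinear.

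## 1 Introduction

Can those who only copy end up doing better than those they copy? A latecomer who innovates may of course pass an incumbent. A latecomer who imitates has no new actions to try. If she also makes no more observations than the incumbent and treats them in the same way, one expects her at best to catch up.

We study this question in the model of Schlag (2011). Individuals repeatedly choose among actions with unknown payoff distributions. Between choices they see the action and payoff of one other individual. Schlag (1998) characterized the rules that raise the average payoff of a single group in every environment. The fastest of these are called *dominant*. They all generate the same replicator dynamic, so within one large group they cannot be told apart.

Schlag (2011) adds a group of novices and selects for them one dominant rule, the *Reverse Proportional Imitation Rule* (RPIR). For two actions he proves that novices using a dominant rule never overtake. For more actions he proves that they gain in any round in which the groups are ordered by likelihood ratio, as they are at first contact. This does not say what happens in later rounds.

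We find that with three or more actions the later rounds separate the dominant rules. We consider rules that do not depend on the labels of actions. Call such a rule *bilinear* if it can be carried out as follows. Turn the own and the observed payoff independently into a success or a failure, using the payoff as the probability of success. Imitate if only the other succeeded, and do not imitate if only you succeeded. Imitate with probability α after two failures and with probability β after two successes.

Our first main result (Proposition 4) is that novices never overtake if their rule is bilinear with

$$\alpha\ge \max\{1/2,\beta\}.$$

There is exactly one further case. Novices who observe only the experienced also never overtake if they imitate with probability equal to the observed payoff. In all remaining cases they can overtake permanently, whatever the length of the head start. This includes RPIR and the *Proportional Imitation Rule* (PIR). Under PIR their long-run loss can be an arbitrarily small fraction of that of the experienced.

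Once ahead, novices are imitating a group that does worse than they do. Does this pull them back? Under any dominant rule that is not bilinear, their average payoff can indeed fall if the head start is long. Our second main result (Proposition 6) is that, when they observe only the experienced, this never happens under a bilinear rule, even one that lets them overtake.

The results suggest replacing RPIR by the bilinear rule with α = β = 1. Schlag (2011, Section 4) mentions this rule and shows that with two actions it has the same maximal loss as RPIR. Unlike RPIR, it keeps the experienced ahead and never lowers the novices' average payoff, for any number of actions.

Overtaking arises because a poor action is given up more readily than a mediocre one. A similar advantage of backwardness drives leapfrogging in Brezis et al. (1993) and Jovanovic and Nyarko (1996). There the leader is held back by expertise in an old technology, whereas here an action yields the same payoffs to everyone. The use of distributions with equal means to force affine behavior comes from Schlag (1998), see also Börgers et al. (2004). Our positive results use likelihood ratio comparisons in the tradition of Karlin (1968). They do not follow from the usual comparison of Markov chains (Daley, 1968), as a novice's choices need not form a stochastically monotone chain.

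Section 2 sets up the model. Section 3 shows how overtaking occurs with three actions. Sections 4 and 5 treat bilinear and general rules. Section 6 asks when payoffs can fall, and Section 7 concludes. The appendix bounds the novices' lead under bilinear rules.

## 2 The Model

There are n actions. An *environment* assigns to action i a payoff distribution $P_i$ on [0,1] with mean $a_i$. Payoffs are drawn independently. We number the actions so that $a_1\le\dots\le a_n$ and assume $a_1<a_n$. Individuals know neither the distributions nor their order.

A *rule* is a measurable function $F:[0,1]^2\to[0,1]$. An individual who received u and observes someone who received v adopts the observed action with probability F(u,v). Otherwise she keeps her action. Thus all rules in this paper are imitating and independent of labels. Schlag (1998) shows that F is improving within a group if and only if $F(u,v)-F(v,u)=\sigma(v-u)$ for some $\sigma\in[0,1]$, and that the gain is proportional to σ. The rule is *dominant* if

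$$F(u,v)-F(v,u)=v-u\quad\text{for all }u,v. \tag{1}$$

This implies F(0,1) = 1 and F(1,0) = 0. Examples are PIR, $F=(v-u)^+$, and RPIR, $F=1-(u-v)^+$. A third is the *Proportional Observation Rule* (POR), F = v (see Schlag, 1999). Let $f_{ij}=\iint F(u,v)\,dP_i(u)\,dP_j(v)$, so that $f_{ij}-f_{ji}=a_j-a_i$.

Both groups are infinite and use dominant rules. Let F be the rule of the novices. Let $x^t$ and $y^t$ be the action frequencies of novices and experienced in round t = 0, 1, …, and let

$$p_t=a\cdot x^t,\qquad q_t=a\cdot y^t$$

be their average payoffs. We often drop t and mark the next round by a prime.

The experienced observe each other. Hence $y'=R(y)$, where $R(y)_j=y_j(1+a_j-a\cdot y)$. Their gain is $q_{t+1}-q_t=V_t:=\sum_j y^t_j(a_j-q_t)^2$.

A novice observes a random experienced individual with probability $\lambda\in(0,1]$ and a random novice otherwise. Hence

$$x^{t+1}=(1-\lambda)R(x^t)+\lambda x^tK_t,\qquad (xK_t)_j=x_j\Big(1-\sum_i y^t_if_{ji}\Big)+y^t_j\sum_i x_if_{ij}. \tag{2}$$

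The map $K_t$ is linear, and $y^tK_t=y^{t+1}$ by (1).

The groups differ only in their date of entry. The initial state $x^0$ is interior and $y^0=R^T(x^0)$, where $T\ge1$ is the *head start*. All later states are interior, and $y^t$ concentrates on the best actions as t grows. Moreover $x^0_j/y^0_j$ is nonincreasing in j, which is the notion of greater experience in the appendix of Schlag (2011).

Fix n, T and λ. We say that F *preserves the head start* if $p_t\le q_t$ for all t, all environments and all initial states. It *allows permanent overtaking* if for some environment and initial state $p_t>q_t$ for all sufficiently large t.

Put $d=x-y$ and

$$g_{ij}=\lambda f_{ij}+(1-\lambda)(a_j-a_i).$$

Subtracting $y'$ from (2) gives

$$d_j'=\Big[\lambda\Big(1-\sum_i y_if_{ji}\Big)+(1-\lambda)(1+a_j-p)\Big]d_j+y_j\sum_i d_ig_{ij}. \tag{3}$$

Two observations help in building examples. First, splitting an action into copies with the same payoff distribution changes neither $p_t$ nor $q_t$. So an example with three actions gives one for every $n\ge3$.

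Second, any interior y can serve as $y^0$ for any T. Choose $c<1+a_1$ such that the numbers $x_i=y_i/(1+a_i-c)$ sum to one. Then $c=a\cdot x$, so R(x) = y, and we can repeat this T times. The resulting initial state satisfies $x^0_j/x^0_1\le(1+a_j-a_1)^{-T}y_j/y_1$. If $a_1<a_2$, it tends to (1,0,…,0) as T grows.

## 3 A Simple Environment

Let there be three actions: poor, mediocre and best. For $\{i,j,l\}=\{1,2,3\}$, substitute $d_l=-d_i-d_j$ in (3) to obtain

$$d_j'=M_{jl}d_j+y_j(g_{ij}-g_{lj})d_i, \tag{4}$$

where

$$M_{jl}=\lambda\Big(1-\sum_{r\ne j}y_rf_{jr}-y_jf_{lj}\Big)+(1-\lambda)\big(1+a_j-p+y_j(a_l-a_j)\big).$$

All $M_{jl}$ are positive if $a_3-a_1<1/2$ and $f_{ij}<1$ for $i\ne j$. Two instances of (4) are

$$d_1'=M_{12}d_1+y_1(g_{31}-g_{21})d_3,\qquad d_3'=M_{32}d_3+y_3(g_{13}-g_{23})d_1. \tag{5}$$

If $g_{13}>g_{23}$, the novices' excess of poor choices feeds their share of best choices. This is the first condition below. The second ensures that the excess lasts long enough.

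**Proposition 1** *Let $a_1<a_2<a_3<a_1+1/2$ and $f_{ij}<1$ for $i\ne j$. Assume*

$$g_{13}>g_{23}\qquad\text{and}\qquad(1-g_{12})(1+a_3-a_2)>1-g_{32}. \tag{6}$$

*Fix $T\ge1$ and let $x^0=(\frac{1-\eta}{2},\frac{1-\eta}{2},\eta)$. If $\eta>0$ is sufficiently small, then $p_t>q_t$ for all sufficiently large t.*

**Proof.** *Step 1. In some round both $d_1>0$ and $d_3>0$.* Let $\rho=d_3/y_3$. By (5),

$$\rho'=\frac{M_{32}\rho+(g_{13}-g_{23})d_1}{1+a_3-q}.$$

The ratio $y^0_3/x^0_3$ is a product of T growth factors and has a positive limit as $\eta\to0$. Hence $x^t$, $y^t$ and $\rho_t$ have finite limits for each fixed t. Consider these limits.

They satisfy $x_3=y_3=0$, $d^0_1>0$ and $d_1'=M_{12}d_1$, so $d_1$ stays positive. As $y^t\to(0,1,0)$ and $f_{12}\ge a_2-a_1$, we have $\limsup M_{12}\le1-\lambda f_{12}<1$. So $x^t\to(0,1,0)$ as well. It follows that $M_{12}\to1-g_{12}$ and $M_{32}\to1-g_{32}$. The ratio $\tau=\rho/d_1$ obeys

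$$\tau'=\frac{M_{32}\tau+g_{13}-g_{23}}{M_{12}(1+a_3-q)}.$$

By (6), the slope of this recursion tends to a number in (0,1) and the intercept to a positive number. So $\tau_t$ has a positive limit. Fix a round with $\tau>0$. By continuity, $d_1$ and $d_3$ are positive in this round for all small $\eta>0$. Fix such an η.

*Step 2. From then on $d_3>0$.* If $g_{31}\ge g_{21}$, then (5) keeps $d_1$ and $d_3$ positive. Suppose $g_{31}<g_{21}$. Since $g_{ij}-g_{ji}=(2-\lambda)(a_j-a_i)$,

$$g_{12}-g_{32}=(g_{21}-g_{31})+(g_{13}-g_{23})>0.$$

By (4),

$$d_2'=M_{21}d_2-y_2(g_{12}-g_{32})d_3,\qquad d_3'=M_{31}d_3-y_3(g_{13}-g_{23})d_2.$$

So the inequalities $d_2<0<d_3$, which hold in the round found in Step 1, persist.

*Step 3. The excess of poor choices becomes negligible.* Let $\chi=d_1^+/d_3$. We claim that

$$\chi'\le\frac{M_{12}\chi+y_1|g_{31}-g_{21}|}{M_{32}}.$$

For $d_1\ge0$ this follows from (5). The case $d_1<0$ arises only if $g_{31}<g_{21}$, and then $\chi'=0$.

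Now $y^t\to(0,0,1)$, and so does $x^t$ because $d_3>0$. Therefore $M_{12}\to1-g_{13}$ and $M_{32}\to1-g_{23}>1-g_{13}>0$. Hence $\chi_t\to0$, and $p-q=(a_3-a_2)d_3-(a_2-a_1)d_1$ is eventually positive. ∎

Both groups learn the best action in the end, so the lead vanishes in absolute terms. Relative to the remaining loss it can be large.

**Proposition 2** *Let novices use PIR and let λ = 1. Let the actions pay 0, ε and 1/2 for sure, where $0<\varepsilon<1/2$, and let $y^0=(\frac13,\frac13,\frac13)$. For all sufficiently large T,*

$$\limsup_{t\to\infty}\frac{a_3-p_t}{a_3-q_t}\le13\varepsilon.$$

**Proof.** Here $x_1'=(1-q)x_1$ and $q\ge1/6$, so $\sum_tx^t_1\le6$. Since $y_2'=(1+\varepsilon-q)y_2$, also $x^t_1/y^t_2\to0$. With $w=1-y_3(\frac12-\varepsilon)\ge\frac12$ we have

$$x_2'=wx_2+\varepsilon y_2x_1,\qquad y_2'=wy_2+\varepsilon y_2y_1.$$

Thus $x_2'/y_2'\le x_2/y_2+2\varepsilon x_1$, and so $x^t_2/y^t_2\le3x^0_2+12\varepsilon$ for all t. The same number bounds the limit superior of the ratio of losses. Finally, $x^0_2\to0$ as T grows. ∎

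## 4 Bilinear Rules

We return to any number of actions. The dominant rules that are affine in each payoff are the bilinear rules

$$F_{\alpha\beta}(u,v)=(1-u)v+\alpha(1-u)(1-v)+\beta uv,\qquad\alpha,\beta\in[0,1].$$

For these $f_{ij}=F(a_i,a_j)$. Define

$$k(u)=(1-\alpha)(1-u)+\beta u\in[0,1].$$

Then $\partial F/\partial v=k(u)$ and $\partial F/\partial u=-(1-k(v))$. For $q\in(0,1)$ let

$$A_q(u)=\frac{1-F(u,q)}{1+u-q}=\frac{(1-\alpha)(1-q)+(1-k(q))u}{(1-q)+u},\qquad C_q(u)=\frac{1-k(u)}{1+u-q}.$$

Both functions are nonnegative on [0,1]. The derivative of $A_q$ has the sign of $\alpha-k(q)$. The derivative of $C_q$ has the sign of $k(q)-\alpha-\beta$.

We need a notion of being behind that survives from one round to the next. It is obtained by imposing the likelihood ratio order only where the novices are underrepresented. Call a vector h a *lag* in round t if $\sum_jh_j=0$ and $(h_j/y^t_j)^+$ is nondecreasing in j. The positive entries of a lag come last, so

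$$\sum_jh_j\phi_j\ge0\quad\text{whenever }\phi_1\le\dots\le\phi_n. \tag{7}$$

The vector $y^0-x^0$ is a lag in round 0.

**Lemma 1** *Let $F=F_{\alpha\beta}$ and $k(q_t)\le\alpha$.*

*(i) If h is a lag in round t, then $hK_t$ is a lag in round t + 1.*

*(ii) If $y^t-x^t$ is a lag in round t, then $y^{t+1}-x^{t+1}$ is a lag in round t + 1, whatever the value of λ.*

**Proof.** In (ii) put $h=y^t-x^t$. In both parts the new vector $h'$ sums to zero. Let $e_j=h_j/y_j$, $e_j'=h_j'/y_j'$ and $D=a\cdot h$. By (7), $D\ge0$. From (2) and (3) we get $e_j'=\Phi(a_j,e_j)$, where in (i)

$$\Phi(u,e)=A_q(u)e-DC_q(u),$$

and in (ii)

$$\Phi(u,e)=\lambda\big(A_q(u)e-DC_q(u)\big)+(1-\lambda)\Big(e-\frac{D(1-e)}{1+u-q}\Big).$$

In (ii) only values $e\le1$ occur.

As $k(q)\le\alpha$, the function $A_q$ is nondecreasing and $C_q$ is nonincreasing. So on the relevant range Φ is nondecreasing in e, is nonpositive for $e\le0$, and is nondecreasing in u for $e\ge0$. Let $i<j$ and $e_i'>0$. Then $e_i>0$, hence $e_j\ge e_i$, and

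$$e_j'\ge\Phi(a_j,e_i)\ge\Phi(a_i,e_i)=e_i'.\qquad∎$$

The inequality $k(q)\le\alpha$ holds for all q exactly when

$$\alpha\ge\max\{1/2,\beta\}. \tag{8}$$

These rules form a quadrilateral whose corners are

$$1-u(1-v),\qquad1-u,\qquad\tfrac12(1-u)(1+v),\qquad\tfrac12(1+v-u).$$

**Proposition 3** *Fix $n\ge3$, $T\ge1$ and $\lambda\in(0,1]$. The rule $F_{\alpha\beta}$ preserves the head start if (8) holds, or if it is POR and λ = 1. Otherwise it allows permanent overtaking.*

**Proof.** Under (8), Lemma 1 shows that $y^t-x^t$ is always a lag, so $p_t\le q_t$ by (7). For POR, which is $F_{01}$, and λ = 1, equation (3) reads $d'=(1-q)d$. So p − q keeps its sign.

In the remaining cases there is $m\in(0,1)$ with $k(m)>\alpha$. Then $A_m$ is strictly decreasing. Take $a_2=m$ and $m<a_3<\min\{1,m+1/4\}$. At $a_1=m$ the second inequality in (6) becomes

$$\lambda A_m(m)+1-\lambda>\lambda A_m(a_3)+1-\lambda.$$

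This is true, so the inequality also holds for $a_1>0$ slightly below m. Next,

$$g_{13}-g_{23}=(a_2-a_1)\big(1-\lambda k(a_3)\big).$$

This is positive unless λ = 1 and $k\equiv1$, which is the case of POR already treated. Finally, $1-f_{ij}\ge a_i(1-a_j)>0$. So Proposition 1 applies. ∎

## 5 More General Rules

A rule that is not bilinear reacts to risk. It therefore switches at different rates between actions that are equally good. For distributions P and Q write $f(P,Q)=\iint F(u,v)\,dP(u)\,dQ(v)$. By (1), f(P,Q) = f(Q,P) when the means are equal.

**Lemma 2** *If a dominant rule is not bilinear, there are distributions $Q_1,Q_2,Q_3$ with a common mean $m\in(0,1)$ such that the numbers $\bar f_{ij}=f(Q_i,Q_j)$ satisfy*

$$0<\bar f_{12}<\bar f_{23}<\bar f_{13}<1.$$

**Proof.** Suppose first that f(P,Q) = F(m,m) for all $m\in(0,1)$ and all P, Q with mean m. Let P be the point mass at m and let Q be supported on two points $v<m<v'$. This shows that $F(m,\cdot)$ is affine on [0,1]. By (1), so is $F(\cdot,m)$.

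Hence, outside the four corners of the square, F agrees with a function B that is affine in each argument. By continuity B is a dominant rule, so F and B also agree at (0,1) and (1,0). Taking P = Q supported on {0,1} gives

$$(1-m)^2(F-B)(0,0)+m^2(F-B)(1,1)=0$$

for all $m\in(0,1)$. So F = B, a contradiction.

Thus f is not constant on pairs with some mean m. By symmetry there are $P,Q,Q'$ with mean m and $f(P,Q)\ne f(P,Q')$. Let each $Q_i$ be a mixture of these three and the distribution on {0,1} with mean m. The difference between any two of $\bar f_{12},\bar f_{23},\bar f_{13}$ is a nonzero polynomial in the mixing weights. So we can choose positive weights for which the three numbers are distinct. They lie in (0,1), because each $Q_i$ has atoms at 0 and 1. Renumbering the $Q_i$ puts them in the stated order. ∎

We can now complete the classification.

**Proposition 4** *Fix $n\ge3$, $T\ge1$ and $\lambda\in(0,1]$. A dominant rule preserves the head start if and only if*

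*(i) it is bilinear with $\alpha\ge\max\{1/2,\beta\}$, or*

*(ii) it is POR and λ = 1.*

*Every other dominant rule, in particular PIR and RPIR, allows permanent overtaking.*

**Proof.** By Proposition 3 we need only consider rules that are not bilinear. For the distributions in Lemma 2 we have $g_{ij}=\lambda\bar f_{ij}$, so both inequalities in (6) hold. Let $P_i$ be the mixture that gives weight $\varepsilon_i$ to payoff 1 and weight $1-\varepsilon_i$ to $Q_i$. For small $0<\varepsilon_1<\varepsilon_2<\varepsilon_3$, all assumptions of Proposition 1 hold. ∎

## 6 Change in Payoffs

We now ask whether novices keep gaining after the first round of contact.

Consider RPIR with λ = 1. Let actions 1 and 3 be safe and let action 2 pay 0 or 1. If all means are 1/2, then $f_{13}=1$ and $f_{12}=f_{23}=3/4$. With $y=(0,\frac12,\frac12)$ and $x^0=(1,0,0)$, equation (2) gives

$$x^1=\tfrac18(1,3,4),\qquad x^2=\tfrac1{64}(1,30,33),\qquad x^3=\tfrac1{512}(1,252,259).$$

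The share of action 3 overshoots and then recedes. Now raise the three means by 0, ε and 10ε. Up to terms of order $\varepsilon^2$,

$$q_2=\tfrac12+\tfrac{2816}{512}\varepsilon,\qquad p_2=\tfrac12+\tfrac{2880}{512}\varepsilon,\qquad p_3=\tfrac12+\tfrac{2842}{512}\varepsilon.$$

For small ε, novices are ahead after two observations and are made worse off by the third. By continuity and the last observation of Section 2, the same holds for a nearby interior $y^0$ and every sufficiently long head start.

Every dominant rule that is not bilinear can overshoot in this way. In a bounded number of rounds, a delay of T rounds can turn into a lead proportional to T.

**Proposition 5** *Let $n\ge3$ and $\lambda\in(0,1]$, and let F be dominant and not bilinear. There are a round t and a constant c > 0 such that, for every sufficiently large T, some environment and initial state give*

$$p_t>q_{t+\lfloor cT\rfloor}\qquad\text{and}\qquad p_{t+1}<p_t.$$

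**Proof.** Evaluate (2) at the distributions of Lemma 2 and at $y=(\frac13,\frac13,\frac13)$. It becomes $x'=xL$, where L is the symmetric stochastic matrix with off-diagonal entries $\lambda\bar f_{ij}/3$. All entries of L are positive.

On vectors that sum to zero, L acts in the coordinates $(d_1,d_3)$ by (5). This 2 × 2 matrix has positive entries, because $\bar f_{13}$ exceeds $\bar f_{12}$ and $\bar f_{23}$. By Perron's theorem it has an eigenvalue μ > 0 that exceeds the other in absolute value. The corresponding eigenvector ψ of L sums to zero and can be chosen of unit length with $\psi_1,\psi_3>0$. We have μ < 1 since L is stochastic with positive entries.

Let $\theta=N(0,\delta,1)$ and let x be the probability vector proportional to $(e^{-\theta_i})_i$. Choose $\delta\in(0,1)$ so small that $\psi\cdot\theta>0$. Then choose N so large that $\psi\cdot x>0$. By symmetry of L,

$$\ell_t:=(xL^t-y)\cdot\theta=\mu^t(\psi\cdot x)(\psi\cdot\theta)+o(\mu^t).$$

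Fix t with $\ell_t>\ell_{t+1}>0$.

For large T, mix $Q_i$ with payoff 1 so that $a_i=m+\theta_i/T$, and let $x^0=x$. Summing logarithms of growth factors over T rounds gives

$$\log(y^0_i/y^0_j)=\log(x_i/x_j)+\theta_i-\theta_j+O(1/T).$$

So $y^0\to y$ as $T\to\infty$. Therefore $y^s\to y$ and $x^s\to xL^s$ for each fixed s. It follows that

$$T(p_t-q_t)\to\ell_t>0,\qquad T(p_{t+1}-p_t)\to\ell_{t+1}-\ell_t<0.$$

The experienced gain at most $N^2/T^2$ per round, so any $c<\ell_t/N^2$ will do. ∎

Now let F be bilinear. A novice whose action has mean u and who observes an experienced individual expects to gain

$$\gamma_t(u)=\sum_jy^t_jF(u,a_j)(a_j-u)=F(u,q_t)(q_t-u)+k(u)V_t.$$

This function is convex, as the coefficient of $u^2$ is $1-k(q_t)$. Observing other novices does not lower the average payoff. So by Jensen's inequality,

$$p_{t+1}-p_t\ge\lambda\sum_ix^t_i\gamma_t(a_i)\ge\lambda\gamma_t(p_t). \tag{9}$$

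The right side is nonnegative when $p_t\le q_t$. Hence the rules in (8) never lower the novices' average payoff, for any λ. Under the other bilinear rules novices may be ahead. The next result shows that for λ = 1 they are never far enough ahead to be harmed.

**Proposition 6** *Let λ = 1.*

*(i) Under a bilinear rule, for every n, environment, initial state, head start and round,*

$$F(p_t,q_t)(p_t-q_t)\le k(p_t)(q_{t+1}-q_t). \tag{10}$$

*(ii) Let $n\ge3$. A dominant rule satisfies $p_{t+1}\ge p_t$ for all environments, initial states, head starts and rounds if and only if it is bilinear.*

**Proof.** Part (i) is proved in the appendix. It says that $\gamma_t(p_t)\ge0$. So (ii) follows from (9) and Proposition 5. ∎

## 7 Conclusion

Dominant rules generate the same dynamic within a group, and with two actions all of them respect a head start. With a third action, having started earlier no longer implies doing better.

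When novices observe only the experienced, the dominant rules fall into three classes. Under POR and the rules in (8), novices never overtake and their average payoff never falls. Under the other bilinear rules they can overtake, but their average payoff still never falls. Under all remaining rules they can both overtake and lose ground. Among the rules with either guarantee, $1-u(1-v)$ switches most.

Some questions remain. We have not treated rules that depend on labels or that have σ < 1. For λ < 1 the classification of overtaking is complete, but we have not determined whether bilinear rules outside (8) can lower the novices' average payoff.

## Appendix: A Ceiling for the Novices

We prove Proposition 6(i). Under a bilinear rule the dynamic depends on the environment only through the means. For fixed t, T and $x^0$, both sides of (10) are continuous in α, β and a. So we may assume that α, β and all $a_j$ lie in (0,1). Then k > 0 and $F(u,a_j)>0$ for all u.

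The convex function $\gamma_t$ is positive on $[0,q_t]$, and $\gamma_t(1)=-\beta\sum_jy^t_ja_j(1-a_j)<0$. So it has a single root $b_t$ in [0,1]. This root lies in $(q_t,1)$, and $\gamma_t$ is positive to its left and negative to its right. We must show that $p_t\le b_t$.

The roots increase over time. Writing $b=b_t$,

$$\gamma_{t+1}(b)=(1+b-q_t)\gamma_t(b)+\sum_jy^t_jF(b,a_j)(a_j-b)^2>0.$$

Define the probability vector

$$z^t_j=y^t_j\,\frac{F(b_t,a_j)}{F(b_t,q_t)}.$$

Its average payoff is $b_t$, because $\gamma_t(b_t)=0$. Let $Z_t$ be the set of nonnegative vectors ν for which $\nu_j/z^t_j$ is nonincreasing in j. This set is closed under addition and contains $y^t$. Also $x^0\in Z_0$. A nonincreasing and a nondecreasing sequence have nonpositive covariance, so

$$\sum_j\nu_j(a_j-b_t)\le0\quad\text{for all }\nu\in Z_t. \tag{11}$$

Equation (2) splits the novices into those who do not imitate and those who do:

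$$x^{t+1}_j=x^t_j\big(1-F(a_j,q_t)\big)+y^t_jF(p_t,a_j). \tag{12}$$

We need three facts. All use the identity

$$F(u,v)F(u',v')-F(u,v')F(u',v)=\alpha\beta(u'-u)(v'-v),$$

which shows that $F(u,a_j)/F(u',a_j)$ is nonincreasing in j when $u\le u'$.

**(a)** *If $p_t\le b_t$, then $\big(y^t_jF(p_t,a_j)\big)_j\in Z_{t+1}$.* Its ratio to $z^{t+1}_j$ is proportional to

$$\frac{F(p_t,a_j)}{F(b_{t+1},a_j)}\cdot\frac1{1+a_j-q_t},$$

and both factors are nonincreasing.

**(b)** *If $k(q_t)\ge\alpha$ and $\nu\in Z_t$, then $\big(\nu_j(1-F(a_j,q_t))\big)_j\in Z_{t+1}$.* Its ratio to $z^{t+1}_j$ is proportional to

$$\frac{\nu_j}{z^t_j}\cdot A_{q_t}(a_j)\cdot\frac{F(b_t,a_j)}{F(b_{t+1},a_j)},$$

and all three factors are nonincreasing.

**(c)** *In every round, $z^tK_t\in Z_{t+1}$.* Write $b=b_t$ and $q=q_t$. Since $\gamma_t(b)=0$,

$$F(b,q)(1-b)=\sum_jy^t_jF(b,a_j)(1-a_j)\ge F(b,0)(1-q)=\alpha(1-b)(1-q).$$

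Thus $F(b,q)\ge\alpha(1-q)$. Next, $(z^tK_t)_j=z^t_j\big(1-F(a_j,q)+F(b,q)\big)$. Its ratio to $z^{t+1}_j$ is proportional to

$$\frac{(1-\alpha)(1-q)+F(b,q)+(1-k(q))a_j}{(1-q)+a_j}\cdot\frac{F(b_t,a_j)}{F(b_{t+1},a_j)}.$$

As a function of $a_j$, the first numerator has intercept at least 1 − q and slope at most 1. So both factors are nonincreasing.

Since k is affine and $q_t$ increases, $k(q_t)-\alpha$ changes sign at most once. We distinguish the two directions.

*Case 1: k is nonincreasing.* Let S be the first round with $k(q_S)\le\alpha$, and $S=\infty$ if there is none. By (12), (a), (b) and (11), induction gives $x^t\in Z_t$ and $p_t\le b_t$ for all $t\le S$.

If $\nu\in Z_s$ is a probability vector, then $z^s-\nu$ is a lag in round s. Indeed,

$$\Big(\frac{z^s_j-\nu_j}{y^s_j}\Big)^+=\frac{z^s_j}{y^s_j}\Big(1-\frac{\nu_j}{z^s_j}\Big)^+$$

is a product of nonnegative nondecreasing sequences. For t > S write

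$$z^t-x^t=(z^S-x^S)K_S\cdots K_{t-1}+\sum_{s=S}^{t-1}(z^{s+1}-z^sK_s)K_{s+1}\cdots K_{t-1}.$$

By (c) and Lemma 1(i), each term is a lag in round t. Applying (7) to each term gives $p_t\le b_t$.

*Case 2: k is increasing.* Let S be the first round with $k(q_S)>\alpha$, and $S=\infty$ if there is none. For $t\le S$, Lemma 1 shows that $y^t-x^t$ is a lag, so $p_t\le q_t<b_t$.

Let t > S and assume $p_s\le b_s$ for all s < t. Put

$$W_j=\prod_{s=S}^{t-1}\big(1-F(a_j,q_s)\big),$$

which is nonnegative and nondecreasing in j. Iterating (12) and using (a) and (b), we get $x^t_j=x^S_jW_j+\nu_j$ with $\nu\in Z_t$. By (b), also $(y^S_jW_j)_j\in Z_t$. Write $b=b_t$. In view of (11), the inequality $p_t\le b$ follows once we find $N\ge0$ with

$$\sum_j(x^S_j-Ny^S_j)W_j(a_j-b)\le0. \tag{13}$$

The vector $h=y^S-x^S$ is a lag in round S. Let $a^*$ be the largest $a_j$ with $h_j\le0$, so that $h_j(a_j-a^*)\ge0$ for all j.

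If $b\le a^*$, then by (7)

$$\sum_jh_jW_j(a_j-b)=\sum_jh_jW_j(a_j-a^*)+(a^*-b)\sum_jh_jW_j\ge0.$$

This is (13) with N = 1.

If $b>a^*$, let l be the first index with $a_l>b$. It exists because b is the average payoff of the interior vector $z^t$. Then $h_l>0$. Put $N=x^S_l/y^S_l$. As h is a lag, $x^S_j\ge Ny^S_j$ for j < l and $x^S_j\le Ny^S_j$ for $j\ge l$. So every term in (13) is nonpositive.

Thus $p_t\le b_t$ in all rounds, which proves (10). ∎
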